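# The Count Sketch Kaczmarz Method With A Small Sketch Solves All But A Few Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The count sketch Kaczmarz method compresses $m$ consistent equations in $n$ unknowns to $d$ equations, and its convergence theory needs $d$ of order $n^2$. We determine what it computes when $d$ is smaller. For $d\ge(1+\gamma)n$ with fixed $\gamma>0$, the worst-case expected number of original equations violated by its limit is $(1+o(1))\,n\log\frac{d}{d-n}$, however large $m$ is. We also prove a stable version: once $d/n$ exceeds a constant, a count sketch satisfies the lower subspace embedding inequality outside one set of $O(n^2/d)$ coordinates. This yields a convergent Kaczmarz method whose working system has $O(n)$ equations on average.

## 1. Introduction

Let
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$
be a consistent linear system with many more equations than unknowns. The Kaczmarz method [1] solves it by projecting onto one equation at a time, chosen for instance at random [2] or greedily [3]. The count sketch Kaczmarz (`CSK`) method of Zhang and Li [4] applies the greedy rule to $\mathbf SAx=\mathbf Sb$, where $\mathbf S$ is a count sketch [5] with $d$ rows. Their analysis uses the subspace embedding property [6, 7, 8], which holds for $d$ of order $n^2$.

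This order is necessary [9]: below it, two of $n$ indispensable equations are likely to collide, and the rank drops. The usual remedies are to assume small leverage scores [10] or to stack several sketches. Recently, Huang, Rudelson and Tikhomirov [11] showed that a bounded number of stacked sketches with $O(n)$ rows cannot give a constant lower embedding bound. Beretta et al. [12] showed that $O(\sqrt{\log n})$ sketches do.

In this paper we keep the single sketch and the arbitrary matrix. When the rank drops, `CSK` still converges, though in general not to a solution of (1). *How many of the $m$ equations does its limit violate?* A bound on the rank loss does not answer this, because one missing dimension could affect every equation. We prove the following.

* The worst-case expected number is asymptotic to $n\log\frac d{d-n}$ (Theorem 2). This is about $0.69n$ for $d=2n$, and about $n^2/d$ for $d\gg n$.
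* For $d\ge Kn$, with probability at least $1-\delta$, there is one set $T$ of at most $Kn^2/d$ rows such that $\|\mathbf SAx\|^2\ge(1-\varepsilon)\sum_{i\notin T}|A^{(i)}x|^2$ for all $x$ (Theorem 5). Here $K$ depends only on $\varepsilon$ and $\delta$.
* Appending $O(n^2/d)$ equations on average, found from residuals, restores linear convergence at the rate of [2] up to a constant factor (Theorem 6).

There are two close precedents. First, the sampling lemma of Clarkson [13], in the form given by Gärtner and Welzl [14], says that $d$ uniformly sampled rows leave at most $n(m-d)/(d+1)$ rows outside their span on average. Cohen et al. [15] proved a leverage score version. Theorem 2 shows that hashing in place of sampling replaces $m$ by $n$, and it gives the sharp constant. Second, one step in [12] shows that the vectors shrunk too much by half of a stack of $\zeta$ sketches concentrate on a common set of $O(n/\zeta)$ coordinates. Theorem 5 is a statement of that kind for a single sketch, with a factor arbitrarily close to one and an exceptional set of the optimal order $n^2/d$. Its proof adapts the barrier method of [16, 17].

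Section 2 contains the method and its analysis. Section 3 gives the examples that show sharpness.

## 2. The `CSK` method with a small sketch

We write $A^{(i)}$ for the $i$th row of a matrix or entry of a vector, $a_i=(A^{(i)})^T$, and $\sigma_{\min}(A)$ for the least nonzero singular value. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The restriction of a vector $y$ to an index set $T$ is $y_T$, and $\preceq$ is the semidefinite order.

**Definition 1.** Let $h(1),\dots,h(m)$ be uniform in $[d]$ and $s_1,\dots,s_m$ uniform in $\{\pm1\}$, all independent. The *count sketch* $\mathbf S\in\mathbb R^{d\times m}$ has $\mathbf S_{h(i),i}=s_i$ and zeros elsewhere. Its *buckets* are $\mathcal B_j=h^{-1}(j)$, so the rows of $\widetilde A=\mathbf SA$ are the transposes of $\widetilde a_j=\sum_{i\in\mathcal B_j}s_ia_i$. The *violated set* is
$$V=\{i\in[m]:\ a_i\notin\operatorname{span}(\widetilde a_1,\dots,\widetilde a_d)\}.$$

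A *greedy step* on a consistent system $Bx=c$ picks a nonzero row maximizing $|c^{(j)}-B^{(j)}x|/\|B^{(j)}\|$ and replaces $x$ by its projection $x_+$ onto that equation. A maximum is at least a weighted average, so for every solution $x_\star$,
$$\|x_+-x_\star\|^2\le\|x-x_\star\|^2-\|c-Bx\|^2/\|B\|_F^2.\tag{2}$$

The `CSK` method repeats greedy steps on $\widetilde Ax=\mathbf Sb$. By (2), it converges to the solution $x_\infty$ of that system nearest to $x_0$. If $x_\star$ solves (1) and $P$ is the orthogonal projector onto $\ker\widetilde A$, then
$$A^{(i)}x_\infty-b^{(i)}=(Pa_i)^T(x_0-x_\star).$$
Thus $x_\infty$ satisfies every equation outside $V$, and for almost every $x_0$ it violates every equation in $V$. The following variant repairs the violations.

**Algorithm 1.** The `CSK` method with repair

> INPUT: $A$, $b$, sketch size $d$, initial vector $x_0$, number of stages $N$
>
> OUTPUT: $x$ with $\|b-Ax\|^2\le2^{-N}\|b-Ax_0\|^2$
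>
> Initialize: Draw $\mathbf S$. Set $B=\mathbf SA$, $c=\mathbf Sb$, $x=x_0$, $\mathcal I=\emptyset$.
>
> For $l=1,\dots,N$, with $\theta=2^{-l-2}\|b-Ax_0\|^2$:
>
> 1. While $\|c-Bx\|^2>\theta$, take a greedy step on $Bx=c$.
> 2. Compute $r=b-Ax$. If $\|r\|^2\le4\theta$, end the stage.
> 3. Otherwise draw $i\notin\mathcal I$ with probability proportional to $|r^{(i)}|^2$. Add $i$ to $\mathcal I$, append the $i$th equation of (1) to $Bx=c$, and return to line 1.

**Remark 1.** Line 1 is the `CSK` iteration. Enlarging a working set by violated constraints is an idea from linear programming [13]. What has to be proved is that few enlargements occur.

Throughout the analysis we expose the buckets one at a time. Let $\mathcal F_j$ record the first $j$ buckets and their signs, and put
$$\mathcal R_j=\{i:h(i)>j\},\qquad p_j=1/(d-j).$$
*Step $j$*, for $0\le j<d$, exposes $\mathcal B_{j+1}$. Given $\mathcal F_j$, the indices in $\mathcal R_j$ choose among the remaining buckets uniformly and independently, with fresh signs.

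Define also
$$W_j=\operatorname{span}(\widetilde a_1,\dots,\widetilde a_j),\qquad U_j=\{i\in\mathcal R_j:a_i\notin W_j\},\qquad\mu_j=p_j|U_j|.$$
Step $j$ *succeeds* if $\widetilde a_{j+1}\notin W_j$. It *cancels* if it does not succeed although $\mathcal B_{j+1}$ meets $U_j$. At most $n$ steps succeed. Let $f(\mu)=\mu(1-e^{-\mu})$. This function is increasing, with $f(\mu)\le\mu^2$ and $f(t\mu)\le t^2f(\mu)$ for $t\ge1$.

**Lemma 1.** *For $0\le j\le d-2$:*

(a) $\mathbb P(\text{step }j\text{ succeeds}\mid\mathcal F_j)\ge1-(1+\mu_j/2)^{-1/2}$;

(b) $\mathbb P(\text{step }j\text{ cancels}\mid\mathcal F_j)\le\mu_j-\mathbb E[\mu_{j+1}\mid\mathcal F_j]$;

(c) $\mathbb E|V|\le d\,\mathbb Ef(\mu_j)/(1-p_j)$.

**Proof.** Condition on $\mathcal F_j$ and write $p=p_j$, $\mu=\mu_j$.

(a) Choose a linear functional that vanishes on $W_j$ and on no $a_i$ with $i\in U_j$. Its value at $\widetilde a_{j+1}$ is a randomly signed sum of $X\sim\mathrm{Bin}(|U_j|,p)$ nonzero reals. By Erdős's theorem [18], such a sum is zero with probability at most $\binom X{\lfloor X/2\rfloor}2^{-X}\le(X+1)^{-1/2}$. Now apply Jensen's inequality and
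$$\mathbb E\frac1{X+1}=\int_0^1(1-pt)^{|U_j|}dt\le\int_0^1e^{-\mu t}dt\le\frac1{1+\mu/2}.$$

(b) For $i\in U_j$, let $Q_i$ be the event that $\sum_{l\in\mathcal B_{j+1}\setminus\{i\}}s_la_l\in\pm a_i+W_j$. It is independent of $h(i)$. A cancellation requires $Q_i$ for some $i\in U_j\cap\mathcal B_{j+1}$, so it has probability at most $p\sum_i\mathbb P(Q_i)$.

If instead $Q_i$ holds and $i\notin\mathcal B_{j+1}$, then $a_i\in W_{j+1}$. Hence $\mathbb P(i\in U_{j+1})\le(1-p)(1-\mathbb P(Q_i))$. Since $U_{j+1}\subseteq U_j$ and $p_{j+1}(1-p)=p$, we get $\mathbb E\mu_{j+1}\le\mu-p\sum_i\mathbb P(Q_i)$.

(c) Let $i\in V\cap\mathcal B_d$. Then $i\in U_j$. Moreover, $\mathcal B_d$ contains a second member of $U_j$, since otherwise $\widetilde a_d\in\pm a_i+W_j$ and $i\notin V$. Therefore
$$\mathbb E\big[|V\cap\mathcal B_d|\mid\mathcal F_j\big]\le\mu\big(1-(1-p)^{|U_j|}\big)\le\mu\big(1-e^{-\mu/(1-p)}\big)\le\frac{f(\mu)}{1-p}.$$
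By symmetry of the buckets, $\mathbb E|V|=d\,\mathbb E|V\cap\mathcal B_d|$. ∎

**Theorem 2.** *Fix $\gamma>0$. As $n\to\infty$, uniformly in $d\ge(1+\gamma)n$,*
$$\sup_m\ \sup_{A\in\mathbb R^{m\times n}}\mathbb E|V|=(1+o(1))\,n\log\frac d{d-n}.$$

**Proof.** The lower bound is proved in Examples 1 and 2. For the upper bound, fix $0<\eta\le\min(\gamma,1)/6$. Implied constants depend only on $\eta$ and $\gamma$. Put
$$\alpha=n/d,\qquad J=\lfloor(1-\eta)d\rfloor,\qquad\mu_*=\min_{0\le j<J}\mu_j,$$
and define $u$ by $1-e^{-u}=(1+3\eta)\alpha$. Then $\alpha\le u=O(\alpha)$, and for large $n$,
$$(1+\eta)n\le J(1-e^{-u})\le(1+3\eta)n.\tag{3}$$
In particular, $J-n\ge\eta J/(1+\eta)$ is of order $d$.

We use the following comparison twice. Suppose that events $E_j\in\mathcal F_{j+1}$, $0\le j<J$, satisfy $\mathbb P(E_j\mid\mathcal F_j)\ge q$ whenever $\mu_j>t$. The events $E_j\cup\{\mu_j\le t\}$ then always have conditional probability at least $q$, so
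$$\mathbb P(\mu_*>t\text{ and at most }s\text{ of the }E_j\text{ occur})\le\mathbb P(\mathrm{Bin}(J,q)\le s).\tag{4}$$

*A moment bound.* Let $Y$ be the $(n+1)$st smallest of $J$ independent uniform points of $[0,1]$, and let $Z=Y/(1-Y)$. At most $n$ steps succeed, so (4) and Lemma 1(a) give
$$\mathbb P(\mu_*>t)\le\mathbb P\big(Y>1-(1+t/2)^{-1/2}\big)=\mathbb P(4Z+2Z^2>t).$$
Since $Y$ has the $\mathrm{Beta}(n+1,J-n)$ law, $\mathbb EZ^k=\prod_{l=1}^k\frac{n+l}{J-n-l}=O(\alpha^k)$ for $k\le8$. Hence
$$\mathbb E\mu_*^4=O(\alpha^4).\tag{5}$$

*The sharp threshold.* Let $\tau$ be the first $j<J$ with $\mu_j\le\sqrt n$, or $J$ if there is none. Summing Lemma 1(b) shows that the expected number of cancellations at steps $\tau\le j<J$ is at most $\mathbb E[\mathbf 1_{\tau<J}(\mu_\tau-\mu_J)]\le\sqrt n$.

Let $E_j$ be the event that step $j$ succeeds, or that $j\ge\tau$ and it cancels. For $j<\tau$, its conditional probability is $1-o(1)\ge1-e^{-u}$ by Lemma 1(a). For $j\ge\tau$, it is the event that $\mathcal B_{j+1}$ meets $U_j$, which has conditional probability at least $1-e^{-\mu_j}$.

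If more than $(1+\eta/2)n$ of the $E_j$ occur, there are more than $\eta n/2$ cancellations from step $\tau$ on. By (3), (4) and the inequalities of Markov and Chebyshev,
$$\mathbb P(\mu_*>u)\le\mathbb P\big(\mathrm{Bin}(J,1-e^{-u})\le(1+\eta/2)n\big)+\frac2{\eta\sqrt n}=o(1).\tag{6}$$

*From $\mu_*$ to $\mu_J$.* Stop at the first $j<J$ with $\mu_j\le t$, if there is one. Then $U_J\subseteq U_j\cap\mathcal R_J$, and the size of the latter set is conditionally binomial with mean at most $(d-J)t$. Chernoff's bound and $d-J\ge\eta d$ give
$$\mathbb P(\mu_J>(1+\eta)t)\le\mathbb P(\mu_*>t)+e^{-\eta^3dt/3}.$$
Integrating and using (5) gives $\mathbb E\mu_J^4=O(\alpha^4)$. Taking $t=u$ and using (6) and $du\ge n$ gives $\mathbb P(\mu_J>(1+\eta)u)=o(1)$. By the Cauchy–Schwarz inequality,
$$\mathbb Ef(\mu_J)\le(1+\eta)^2f(u)+o(\alpha^2).$$
Since $p_J\to0$, Lemma 1(c) yields
$$\mathbb E|V|\le(1+\eta)^2(1+3\eta)\,nu+o(n\alpha).$$
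Finally, $\nu=\log\frac d{d-n}$ satisfies $\nu\ge\alpha$ and $u-\nu\le6\eta\alpha(1+\gamma)/\gamma$. Letting $\eta\to0$ proves the upper bound. ∎

**Remark 2.** Appending the equations in $V$ to the sketch gives a system equivalent to (1). For $d=2n$ and large $n$, it has fewer than $2.7n$ equations on average. Also, $V$ never has exactly one element, because the bucket containing that element would then place it in the span. So for $d/n\to\infty$, the probability of any rank loss is at most $(1+o(1))n^2/(2d)$. When $d\gg n^2$, this is the birthday probability attained by $A=I$.

Theorem 2 concerns the exact limit. To control the iterates, we need a quantitative version. In the next two lemmas, the $\xi_i$ are independent, equal to $+1$ and $-1$ with probability $p/2$ each, and zero otherwise. If $z=\sum_i\xi_iv_i$ with $\|v_i\|^2\le\beta$, and $M=\mathbb Ezz^T=p\sum_iv_iv_i^T$, then expansion gives
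$$\mathbb E\|z\|^2zz^T=(p-3p^2)\sum_i\|v_i\|^2v_iv_i^T+(\operatorname{tr}M)M+2M^2\preceq(\beta+3\operatorname{tr}M)M.\tag{7}$$
The first lemma carries the exchangeability argument of [15] from rows to buckets.

**Lemma 3.** *Let $\lambda>0$ and $1\le k<d$. Put $H=\lambda I+\sum_{j\le k}\widetilde a_j\widetilde a_j^T$ and $\Psi=\sum_{i\in\mathcal R_k}\min(1,a_i^TH^{-1}a_i)$. Then $\mathbb E\min(d,\Psi)\le10nd/k$.*

**Proof.** The $k+1$ numbers $\widetilde a_j^T(H+\widetilde a_{k+1}\widetilde a_{k+1}^T)^{-1}\widetilde a_j$, $j\le k+1$, are identically distributed and sum to at most $n$. With $g(t)=t/(1+t)$, the Sherman–Morrison formula therefore gives
$$\mathbb E\,g(\|H^{-1/2}\widetilde a_{k+1}\|^2)\le n/(k+1).\tag{8}$$
Condition on $\mathcal F_k$. Then $H^{-1/2}\widetilde a_{k+1}=\sum_{i\in\mathcal R_k}\xi_iv_i$, with $v_i=H^{-1/2}a_i$ and $p=p_k\ge1/d$. Let $z=\sum_i\xi_iv_i/\max(1,\|v_i\|)$ and $\psi=p\Psi=\mathbb E\|z\|^2$. By (7), $\mathbb E\|z\|^4\le\psi+3\psi^2$. For $\psi>0$, the Cauchy–Schwarz inequality gives
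$$\mathbb Eg(\|z\|^2)\ge\frac{\psi^2}{\mathbb E[\|z\|^2+\|z\|^4]}\ge\frac\psi{2+3\psi}\ge\frac15\min(1,\Psi/d).$$
The contraction principle [19, Theorem 4.4] states that $\mathbb P(\|\sum c_is_iv_i\|>t)\le2\,\mathbb P(\|\sum s_iv_i\|>t)$ for independent uniform signs $s_i$ and $|c_i|\le1$. Applied conditionally on the $|\xi_i|$, it gives $\mathbb Eg(\|z\|^2)\le2\,\mathbb Eg(\|\sum\xi_iv_i\|^2)$. Combining this with (8) proves the lemma. ∎

**Lemma 4.** *Let $0<\eta\le1/12$, and let $y=\sum_i\xi_iv_i$, where $\psi:=p\sum_i\min(1,\|v_i\|^2)\le\eta^3$. Call $i$ light if $\|v_i\|^2\le\eta$ and heavy otherwise, and put*
$$z=\sum_{i\ \mathrm{light}}\xi_iv_i,\qquad M=p\sum_{i\ \mathrm{light}}v_iv_i^T.$$
*Call a heavy index with $\xi_i\ne0$ kept if it is the only such index and $\|z\|^2\le\eta/4$, and lost otherwise. There is a symmetric matrix $\Delta$, determined by the $\xi_i$, such that*

(a) $-\frac12I\preceq\Delta\preceq yy^T-(1-7\eta)\big(M+\sum_{i\ \mathrm{kept}}v_iv_i^T\big)$;

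(b) $\mathbb E(I+\Delta)^{-1}\preceq I$.

*Moreover, the expected number of lost indices is at most $5\psi^2/\eta^2$.*

**Proof.** Let $\chi=1$ if $\xi_i=0$ for all heavy $i$, let $\chi=-1/\eta$ if an index is kept, and let $\chi=0$ otherwise. Set
$$\Delta=\chi zz^T-(1-7\eta)M.$$
Since $\operatorname{tr}M\le\eta^3$, we have $\Delta\succeq-(\frac14+\eta^3)I\succeq-\frac12I$. The upper bound in (a) is immediate when $\chi\in\{0,1\}$. When $i$ is kept, $y=\pm v_i+z$, and it follows from $yy^T\succeq(1-\eta)v_iv_i^T-\eta^{-1}zz^T$.

There are at most $\psi/(p\eta)$ heavy indices. So the event that some heavy $\xi_i$ is nonzero has probability at most $\psi/\eta\le\eta^2$, and it is independent of $z$. Together with (7), this gives
$$\mathbb E\chi zz^T\succeq(1-\eta^2-\eta)M,\qquad\mathbb E\chi^2\|z\|^2zz^T\preceq(\eta+3\eta^3)M+\tfrac\eta4M.$$
Because $\Delta\succeq-\frac12I$, we have $(I+\Delta)^{-1}\preceq I-\Delta+2\Delta^2$. Also $\Delta^2\preceq2\chi^2\|z\|^2zz^T+2\eta^3M$. Hence
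$$\mathbb E(I+\Delta)^{-1}\preceq I+(-6\eta+\eta^2)M+(5\eta+16\eta^3)M\preceq I.$$
Finally, $\mathbb P(\|z\|^2>\eta/4)\le4\psi/\eta$, so each heavy index is lost with probability at most $5p\psi/\eta$. Summing over the heavy indices finishes the proof. ∎

**Theorem 5.** *Let $0<\varepsilon,\delta<1$, $K=2000(12/\varepsilon)^7\delta^{-2}$ and $d\ge Kn$. For every $A\in\mathbb R^{m\times n}$, with probability at least $1-\delta$, there is a set $T\subseteq[m]$ with $|T|\le Kn^2/d$ such that*
$$\|\mathbf SAx\|^2\ge(1-\varepsilon)\|(Ax)_{T^c}\|^2\qquad\text{for all }x\in\mathbb R^n.\tag{9}$$

**Proof.** Put $\eta=\varepsilon/12$, $k=\lceil\eta d\rceil$ and $L=20n/(\eta^2\delta)$, so that $L\le\eta^4d$. Fix $\lambda>0$.

*The barrier process.* Start with $H_k=\lambda I+\sum_{j\le k}\widetilde a_j\widetilde a_j^T$. Given a positive definite $H_j$, put
$$\Psi_j=\sum_{i\in\mathcal R_j}\min(1,a_i^TH_j^{-1}a_i).$$
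Stop at the first time $\tau\ge k$ at which $\Psi_\tau>L$ or $\tau=d-k$. For $k\le j<\tau$ we have $p_j\Psi_j\le L/k\le\eta^3$. So, given $\mathcal F_j$, Lemma 4 applies with $p=p_j$, $v_i=H_j^{-1/2}a_i$ for $i\in\mathcal R_j$, and $y=H_j^{-1/2}\widetilde a_{j+1}$. Define
$$H_{j+1}=H_j^{1/2}(I+\Delta)H_j^{1/2}.$$
This matrix is positive definite, and $\mathbb E[H_{j+1}^{-1}\mid\mathcal F_j]\preceq H_j^{-1}$.

By Jensen's inequality and $\mathcal R_{j+1}\subseteq\mathcal R_j$, the sequence $\min(d,\Psi_{\min(j,\tau)})$ is a supermartingale. Its mean is at most $10n/\eta$ by Lemma 3. Hence
$$\mathbb P(\tau<d-k)\le\frac{10n}{\eta L}=\frac{\eta\delta}2.\tag{10}$$
Also $\mathbb E[\Psi_j^2\mathbf 1_{j<\tau}]\le10nL/\eta$ and $\sum_{j<d-k}p_j^2\le1/k$. The expected total number of lost indices is therefore at most
$$\frac5{\eta^2}\cdot\frac{10nL}\eta\cdot\frac1k\le\frac{1000\,n^2}{\eta^6\delta d}.\tag{11}$$
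Summing Lemma 4(a) over the steps and using $H_\tau\succeq0$, we obtain
$$\lambda I+\widetilde A^T\widetilde A\succeq(1-7\eta)\sum_{i=1}^mw_ia_ia_i^T,\tag{12}$$
where
$$w_i=\sum_{k\le j<\tau}\Big(p_j\mathbf 1\{i\in\mathcal R_j\text{ is light at step }j\}+\mathbf 1\{i\text{ is kept at step }j\}\Big)\ge0.$$

*Averaging over the order of the buckets.* The weights $w_i$ are uneven, but the left side of (12) does not depend on the order of the buckets. Run the process after reordering the buckets by an independent uniform permutation $\pi$. The reordered matrix is again a count sketch, so (10) and (11) hold for the joint law of $(\mathbf S,\pi)$.

Now fix $\mathbf S$. The first $j$ buckets in the order $\pi$ determine whether $j<\tau$ and which indices are light. Given these buckets, each $i\in\mathcal R_j$ lies in the next one with probability exactly $p_j$. Consequently,
$$\begin{aligned}\mathbb E_\pi w_i&=\mathbb P_\pi(i\text{ is exposed at a step }j\in[k,\tau)\text{ and is not lost})\\&\ge1-\frac{2k}d-\mathbb P_\pi(\tau<d-k)-\mathbb P_\pi(i\text{ is lost}).\end{aligned}$$
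Let $T=\{i:\mathbb P_\pi(i\text{ is lost})>\eta\}$. By (10), (11) and Markov's inequality, with probability at least $1-\delta$ over $\mathbf S$ we have both $\mathbb P_\pi(\tau<d-k)\le\eta$ and $|T|\le Kn^2/d$. Since $2k/d\le3\eta$, it then follows that $\mathbb E_\pi w_i\ge1-5\eta$ for all $i\notin T$. Averaging (12) over $\pi$ gives
$$\lambda I+\widetilde A^T\widetilde A\succeq(1-\varepsilon)\sum_{i\notin T}a_ia_i^T.$$

The event that this inequality holds for some $T$ with $|T|\le Kn^2/d$ shrinks as $\lambda\downarrow0$. So the intersection of these events has probability at least $1-\delta$. There are finitely many sets $T$, so on this intersection one of them works along a sequence $\lambda\to0$. This gives (9). ∎

We also need a standard bound. For a fixed matrix $C$ with $m$ rows, $\|\mathbf SC\|_F^2$ has mean $\|C\|_F^2$ and variance $\frac4d\sum_{i<l}\langle C^{(i)},C^{(l)}\rangle^2\le\frac2d\|C\|_F^4$. Thus
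$$\mathbb P\big(\|\mathbf SC\|_F^2>(1+t)\|C\|_F^2\big)\le2/(t^2d).\tag{13}$$

**Remark 3.** By (2), (9) and (13), with probability at least $1-2\delta$, the iterates of the unmodified `CSK` method satisfy
$$\sum_{k\ge0}\|(b-Ax_k)_{T^c}\|^2\le\frac{2\|A\|_F^2}{1-\varepsilon}\|x_0-x_\star\|^2.$$
The same $T$ serves every consistent $b$ and every $x_0$.

For an inconsistent system, apply Theorem 5 to $[A\ b]$ and (13) to the least squares residual. If $d\ge K(n+1)$, then with probability at least $1-2\delta$, every minimizer $\widehat x$ of $\|\mathbf S(Ax-b)\|$ satisfies
$$\|(A\widehat x-b)_{T^c}\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\min_x\|Ax-b\|^2,\qquad|T|\le K(n+1)^2/d.$$

**Theorem 6.** *Let $K$ be the constant of Theorem 5 for $\varepsilon=1/2$, and let $d\ge Kn$. With probability at least $1-2\delta$ over $\mathbf S$, the following holds for every consistent $b$, every $x_0$ and every $N$. Algorithm 1 takes at most*
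$$24N\,\|A\|_F^2/\sigma_{\min}^2(A)$$
*greedy steps, and the expected number of equations that it appends is at most $2Kn^2/d$.*

**Proof.** Assume (9) and $\|\mathbf SA\|_F^2\le2\|A\|_F^2$. By Theorem 5 and (13), both hold with probability at least $1-2\delta$. No equation is appended twice, so $\|B\|_F^2\le3\|A\|_F^2$ throughout.

Let $x_\star$ be the solution of (1) nearest to $x_0$, and suppose $x_0\ne x_\star$. The vector $x_\star$ solves every working system, and $x-x_\star$ stays in the row space of $A$. Each stage begins with $\|b-Ax\|^2\le8\theta$, hence with $\|x-x_\star\|^2\le8\theta/\sigma_{\min}^2(A)$. By (2), each greedy step in the stage lowers $\|x-x_\star\|^2$ by at least $\theta/(3\|A\|_F^2)$. This proves the bound on the number of steps.

Whenever line 3 is reached, $\|\mathbf Sr\|^2+\|r_{\mathcal I}\|^2\le\theta<\|r\|^2/4$. By (9),
$$\|r_{T^c}\|^2+\|r_{\mathcal I}\|^2\le2\theta<\|r\|^2/2.$$
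So each draw lands in $T\setminus\mathcal I$ with conditional probability at least $1/2$. At most $|T|$ draws can land there, and hence the expected number of draws is at most $2|T|$. ∎

**Remark 4.** For $d$ of order $n$, a greedy step costs $O(n^2)$ operations on average, compared with $O(n^3)$ for the sketch size in [4]. The price is one extra product with $A$ for each appended equation. The bound on their expected number depends on neither the accuracy nor the conditioning. We do not claim a speed advantage over solvers that use denser sketches.

The constant $K$ is large and has not been optimized. For $d>Kn^2$ the set $T$ is empty, and (9) becomes the classical lower embedding inequality, which [7, 8] prove with better dependence on $\varepsilon$ and $\delta$.

## 3. Examples

This section proves the lower bound in Theorem 2 and shows that the order $n^2/d$ in Theorem 5 is optimal. As before, $\alpha=n/d\le1/(1+\gamma)$ and $\nu=\log\frac d{d-n}$, so that $d(1-e^{-\nu})=n$ and $d\,f(\nu)=n\nu$. Fix a small $\eta>0$.

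**Example 1** (the identity). For $A=I_n$, the set $V$ consists of the indices that share a bucket. If $\alpha\le\eta$, then $\alpha\ge(1-\eta)\nu$, and
$$\mathbb E|V|=n\big(1-(1-1/d)^{n-1}\big)\ge(1-1/n)(1-\eta)^2\,n\nu.$$

Any $T$ satisfying (9) contains $V$, as one sees by taking $x\in\ker\widetilde A$. Suppose $2n\le d=o(n^2)$. With probability $1-o(1)$, the first $\lceil n/2\rceil$ indices occupy at least $n/4$ buckets. The number of later indices that land in those buckets then dominates $\mathrm{Bin}(\lfloor n/2\rfloor,n/(4d))$. Thus $|T|\ge n^2/(10d)$ with probability $1-o(1)$.

**Example 2** (a generic matrix of critical height). Let $\alpha>\eta$ and $m=\lfloor(1-\eta)\nu d\rfloor$. Choose $A$ so that $A^T$ preserves the independence of every linearly independent family of at most $n$ vectors in $\{0,\pm1\}^m$. Almost every $A$ has this property.

The number of nonempty buckets has mean $d(1-e^{-(1-\eta)\nu})+O(1)$. For large $n$ this is at most $(1-c)n$, where $c=c(\eta,\gamma)>0$. Changing one $h(i)$ alters the number by at most one, so its variance is $O(n)$. Hence fewer than $n$ buckets are nonempty with probability $1-o(1)$.

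On this event, let $i$ share its bucket. The coordinate vector $e_i$ and the nonzero rows of $\mathbf S$ form a linearly independent family of at most $n$ vectors. Their images under $A^T$ are independent too, so $i\in V$. Therefore
$$\mathbb E|V|\ge m\big(1-(1-1/d)^{m-1}\big)-o(n)=d\,f((1-\eta)\nu)-o(n)\ge\big((1-\eta)^2-o(1)\big)n\nu.$$

Since $\eta$ is arbitrary, the two examples complete the proof of Theorem 2. Table 1 compares them. Its entries are computed from the formulas above and are not simulations.

**Table 1.** Limiting values of $\mathbb E|V|/n$.

| $d/n$ | 1.1 | 1.5 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Identity, $1-e^{-n/d}$ | 0.597 | 0.487 | 0.393 | 0.181 | 0.095 |
| Worst case, $\log\frac d{d-n}$ | 2.398 | 1.099 | 0.693 | 0.223 | 0.105 |

Both examples can be made arbitrarily tall. Add one new unknown and any number of equations that involve only this unknown; no index leaves $V$.

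Finally, if $d<n$, the argument of Example 2 applies to a generic matrix of any height and gives $|V|\ge m-d$. So with slightly fewer than $n$ buckets, the limit of `CSK` can violate almost all $m$ equations. With $(1+\gamma)n$ buckets, it violates only $O(n)$ of them on average, for every matrix.

## References

[1] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A (1937).

[2] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009).

[3] T. S. Motzkin, I. J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954).

[4] Y. Zhang, H. Li, A count sketch Kaczmarz method for solving large overdetermined linear systems, arXiv:2004.02480.

[5] M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, ICALP 2002.

[6] K. L. Clarkson, D. P. Woodruff, Low rank approximation and regression in input sparsity time, STOC 2013.

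[7] X. Meng, M. W. Mahoney, Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression, STOC 2013.

[8] J. Nelson, H. L. Nguyen, OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings, FOCS 2013.

[9] J. Nelson, H. L. Nguyen, Sparsity lower bounds for dimensionality reducing maps, STOC 2013.

[10] J. Bourgain, S. Dirksen, J. Nelson, Toward a unified theory of sparse dimensionality reduction in Euclidean space, Geom. Funct. Anal. 25 (2015).

[11] H. Huang, M. Rudelson, K. Tikhomirov, Well-invertible column subsets of sparse matrices are rare, arXiv:2607.05384.

[12] L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, D. P. Woodruff, Optimal injectivity of the SparseStack, arXiv:2611.12867.

[13] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995).

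[14] B. Gärtner, E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, Discrete Comput. Geom. 25 (2001).

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, arXiv:1408.5099.

[16] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012).

[17] N. Srivastava, R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, Ann. Probab. 41 (2013).

[18] P. Erdős, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945).

[19] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.
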